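# The Lovász Number and the Iteration Count of a Flexibility Index Algorithm for Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The worst-case number of iterations is studied for the flexibility index algorithm of Jiang, Chen and Grossmann. The algorithm applies to inequalities that are linear in the controls and quadratic in the uncertain parameters, with non-negative diagonal coefficients. For symmetric deviations, fixed multiplier bounds and a positive flexibility index, it is proved to stop within $O(\sqrt{\vartheta}\,E)$ iterations. Here $\vartheta$ is the Lovász number of the complement of the graph of bilinear terms, and $E$ is logarithmic in the inverse tolerance, the initial overestimate and the size of the constraint violations. Examples attain this bound, up to an absolute constant, for every Lovász number $\vartheta\ge2$. If a single parameter has unequal positive and negative deviations, the published master problem can instead require exponentially many iterations. Changing one coefficient per constraint restores the bound for arbitrary deviations.

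**Topical heading:** Process Systems Engineering

**Keywords:** flexibility index, quadratic systems, iteration complexity, Lovász number

## Introduction

The flexibility index was introduced by Swaney and Grossmann in 1985 to measure how much uncertainty a fixed design can tolerate.[1] Let $y\in\mathbb R^n$ be the deviation of the uncertain parameters from their nominal values, and let $\Delta_i^+,\Delta_i^->0$ be the expected deviations. A point $y$ is feasible if some choice of the controls $z$ satisfies all the process inequalities $f_j(y,z)\le0$. The index is

$$F=\sup\{\delta\ge 0: \text{every } y\in T(\delta)\text{ is feasible}\},\qquad T(\delta)=\prod_{i=1}^n[-\delta\Delta_i^-,\ \delta\Delta_i^+]. \tag{1}$$

Grossmann and Floudas[2] computed $F$ with an active constraint strategy, and Zhang et al.[3] gave a duality-based formulation for linear systems. Jiang, Chen and Grossmann[4] extended the latter to quadratic systems. Their algorithm alternates between a subproblem, which searches along one vertex direction, and a master mixed-integer linear program (MILP), which proposes the next direction. They proved finite convergence by showing that no direction is repeated, which allows $2^n$ iterations. Their tabulated runs, with up to 240 parameters, all took two. They remarked that the count seemed insensitive to $n$, and that they had no guarantee of this.

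Results on related methods do not supply such a guarantee. For adaptive discretization of semi-infinite programs,[5] the general Lipschitz bound is of order $1/\varepsilon$ for one decision variable and tolerance $\varepsilon$.[6,7] Quadratic rates are known locally for a modified method under regularity assumptions.[8] Radzik[9] and Dadush et al.[10] proved polynomial bounds for the discrete Newton method, using the convexity that comes from linear dependence on the parameter. In the present problem the largest violation need not be convex in $\delta$, and a ray can leave the feasible region and enter it again.

In this work we ask which property of a quadratic system determines the worst-case number of iterations. The answer is a Lovász number[11] $\vartheta$ of the graph that records which parameters are multiplied together.

1. For symmetric deviations and fixed multiplier bounds, the count is at most of order $\sqrt\vartheta$ times a logarithm. For rational data and a strictly feasible nominal point, the exact index is therefore reached in polynomially many iterations.
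2. This order is attained. No overestimator that is exact at the vertices can remove the factor $\sqrt\vartheta$ from the scheme.
3. The rule given in ref. 4 for asymmetric deviations can visit a constant fraction of all vertices. A small change of the master problem prevents this.

To our knowledge, these are the first bounds for this algorithm beyond finiteness. They count master problems, and each master problem remains an MILP.

Two ideas are taken from earlier work. The random signs in Appendix A come from the hyperplane rounding of Goemans and Williamson.[12] Balla, Janzer and Sudakov[13] applied that rounding to the same vectors to bound maximum cuts, and Alon et al.[14] earlier related $\vartheta$ to quadratic forms on graphs. The potential in Proposition 4 is modeled on Radzik's product of function value and slope.[9]

The next section states the problem. The upper bound is then derived, followed by the examples and the conclusions.

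## Problem statement

The inequalities are

$$f_j(y,z)=h_j(y)+b_j^Tz\le0,\qquad h_j(y)=y^TQ_jy+a_j^Ty+c_j,\qquad j\in J, \tag{2}$$

where $Q_j=(q_{jik})$ is symmetric and $q_{jii}\ge0$. We assume $0<F<\infty$. The deviations are *symmetric* if $\Delta_i^+=\Delta_i^-$ for all $i$. The set of vertex directions is $V=\prod_i\{-\Delta_i^-,\Delta_i^+\}$.

Let $C=\{\lambda\ge0:\sum_j\lambda_jb_j=0\}$. A subscript $\lambda$ denotes a weighted sum, as in $h_\lambda=\sum_j\lambda_jh_j$. By the Farkas lemma, $y$ is feasible if and only if $h_\lambda(y)\le0$ for all $\lambda\in C$. In particular, the feasible region is closed and $c_\lambda\le0$ on $C$. Since $h_\lambda$ is convex in each coordinate separately,

$$H_\lambda(\delta):=\max_{v\in V}h_\lambda(\delta v)=\max_{y\in T(\delta)}h_\lambda(y), \tag{3}$$

and $H_\lambda$ is nondecreasing.

The subproblem of ref. 4 asks for the first exit from the feasible region,

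$$\delta^*(v)=\sup\{\delta:\text{the segment from }0\text{ to }\delta v\text{ is feasible}\}. \tag{4}$$

By Eq. (3), $F=\min_v\delta^*(v)$. All subproblems and master problems are assumed to be solved exactly.

The *product graph* $G$ has one node per parameter. Two distinct nodes $i,k$ are adjacent if $q_{jik}\ne0$ for some $j$. We write $\vartheta$ for the Lovász number of the complement of $G$. With $e$ the vector of ones,[11]

$$\vartheta=\max\{e^TPe:\ P\succeq0,\ \operatorname{tr}P=1,\ P_{ik}=0\text{ for distinct nonadjacent }i,k\}. \tag{5}$$

If $G$ has no edges, then $\vartheta=1$. Otherwise, $\vartheta$ is the least number $\ge2$ for which there are unit vectors $x_1,\dots,x_n$ with[15]

$$x_i^Tx_k=-\frac1{\vartheta-1}\quad\text{for every edge }ik. \tag{6}$$

The number $\vartheta$ lies between the clique number and the chromatic number of $G$. Thus $\vartheta\le n$ always, and $\vartheta\le2$ for bipartite graphs.

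## Iteration bound for the flexibility index algorithm

### Basic idea

An iteration makes little progress if its ray is infeasible only on a short interval. For a given violation, this requires a constraint that is steep or strongly concave along the ray. Steepness produces a large gap in a slightly larger box. Strong concavity goes with a large slack at the nominal point. We show that a large slack also produces a large gap in a larger box, possibly at a different vertex. A short step is therefore possible only after the gap has fallen substantially.

### Master problem

Let $U$ be the current upper bound on $F$. For each direction $v$, ref. 4 replaces every square by its secant on $T(U)$. It replaces every bilinear term by an overestimating McCormick plane[16] that is exact at $Uv$. If both planes are exact there, it takes one with the smaller value at the nominal point (Propositions 2 and 3 and Appendix B of ref. 4). Along the ray, $h_j(\delta v)$ is thus replaced by

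$$\hat h_j(\delta)=\Big(1-\frac\delta U\Big)\big(c_j+U^2K_j(v)\big)+\frac\delta U\,h_j(Uv), \tag{7}$$

where

$$K_j(v)=\sum_iq_{jii}\Delta_i^+\Delta_i^-+2\sum_{i<k}|q_{jik}|\,\kappa_{jik}(v), \tag{8}$$

$$\kappa_{jik}(v)=\begin{cases}|v_iv_k|, & q_{jik}v_iv_k\le 0,\\ \min(\Delta_i^+\Delta_k^-,\ \Delta_i^-\Delta_k^+), & q_{jik}>0,\ v_iv_k>0,\\ \min(\Delta_i^+\Delta_k^+,\ \Delta_i^-\Delta_k^-), & q_{jik}<0,\ v_iv_k<0.\end{cases}$$

We call $c_j+U^2K_j(v)$ the *anchor* of the linearization. The *common-anchor master problem* uses, in place of Eq. (8),

$$K_j=\sum_{i,k}|q_{jik}|\,\Delta_i\Delta_k,\qquad \Delta_i=\max(\Delta_i^+,\Delta_i^-). \tag{9}$$

For symmetric deviations, Eqs. (8) and (9) agree, so this is the published master problem. For other deviations it is a modification. It still overestimates along each ray, because $K_j\ge|v^TQ_jv|$ and, for $0\le x\le1$,

$$\hat h_j(xU)-h_j(xUv)=(1-x)U^2\big(K_j+x\,v^TQ_jv\big)\ge0.$$

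The inner linear program maximizes $\delta\in[0,U]$ subject to $\hat h_j(\delta)+b_j^Tz\le0$. The MILP of ref. 4, called (M4) there, dualizes this program, bounds the multipliers, and minimizes over $v$. We take the big-M constant that encodes the choice of planes to be large enough to impose no further restriction. After the multipliers of the auxiliary variables are eliminated, $\lambda$ ranges over

$$\Lambda=\Big\{\lambda\in C:\ \lambda_j\le M_\lambda\ \ \forall j,\quad \sum_j\lambda_j(\pm2q_{jik})_+\le M_\mu\ \ \forall i<k\Big\}, \tag{10}$$

where $(x)_+=\max(x,0)$. The positive bounds $M_\lambda,M_\mu$ are fixed during a run. Propositions 1 to 4 hold for any fixed compact set with $0\in\Lambda\subset C$.

Let $F^L$ be the optimal value of the master problem, and let $\Gamma(U)=U-F^L$ be its gap.

**Proposition 1.** For either choice of anchors,

$$\Gamma(U)=\max_{v\in V,\ \lambda\in\Lambda}\ \min\big\{U+c_\lambda+U^2K_\lambda(v),\ \ h_\lambda(Uv)\big\}, \tag{11}$$

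and the master problem returns a maximizing direction.

*Proof.* For $\lambda\in C$ the controls cancel, and the dual objective is $\max_{0\le\delta\le U}[\delta-\hat h_\lambda(\delta)]$. The bracket is affine in $\delta$, so the maximum equals $\max\{-c_\lambda-U^2K_\lambda(v),\ U-h_\lambda(Uv)\}$. Subtracting this from $U$ gives Eq. (11). ■

With the common anchor, problem (11) is still an MILP with $n$ binary variables. Its only nonlinear terms are products of a bounded $\lambda_j$ with one or two binaries, and these can be linearized exactly.[17]

### Properties of the master problem

With the common anchor, Eq. (11) becomes

$$\Gamma(U)=\max_{\lambda\in\Lambda}\min\{A_\lambda(U),H_\lambda(U)\},\qquad A_\lambda(U)=U+c_\lambda+U^2K_\lambda. \tag{12}$$

Hence $\Gamma$ is non-negative and nondecreasing, and $\Gamma(F)=0$. The graph enters through the following growth inequality, which holds for arbitrary deviations.

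**Proposition 2.** For $\lambda\ge0$, $\delta>0$ and $0<t\le1$,

$$H_\lambda\big((1+t)\delta\big)-c_\lambda\ \ge\ \Big(1+\frac{t^2}{4\vartheta}\Big)\big(H_\lambda(\delta)-c_\lambda\big). \tag{13}$$

*Proof.* See Appendix A.

**Proposition 3.** Suppose that the common-anchor master problem has $\Gamma(U)>0$ and returns $v$. Then $U'=\delta^*(v)$ satisfies $F\le U'<U$ and, for every $0<t\le1$,

$$1-\frac{U'}U\ \ge\ \frac{t}{6\sqrt\vartheta}\cdot\frac{\Gamma(U)}{\Gamma\big((1+t)U\big)}. \tag{14}$$

*Proof.* See Appendix B.

### Algorithm

In this notation, the procedure of ref. 4 is as follows.

*Step 1:* Choose a tolerance $\varepsilon$ and a direction $v_0$ with $U_0=\delta^*(v_0)<\infty$. Set $k=0$.

*Step 2:* Solve problem (11) at $U_k$, obtaining $v_{k+1}$. If $\Gamma(U_k)\le\varepsilon$, stop.

*Step 3:* Set $U_{k+1}=\delta^*(v_{k+1})$, increase $k$ by one, and return to Step 2.

Each execution of Step 2 counts as one iteration. Put $\bar\Gamma=\Gamma(2U_0)$. By Eqs. (10) and (11), this number is bounded by a multiple of the total constraint violation:

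$$\bar\Gamma\le M_\lambda\max_{v\in V}\min_z\sum_j\big(f_j(2U_0v,z)\big)_+ .$$

**Proposition 4.** Use the published master problem with symmetric deviations, or the common-anchor master problem with arbitrary deviations. For $0<\varepsilon\le\bar\Gamma$, and however ties are broken, the number of iterations is at most

$$1+\big\lceil12\sqrt\vartheta\,\big\rceil\,E,\qquad E=\Big\lceil\log_2\frac{\bar\Gamma^2\,U_0}{\varepsilon^2F}\Big\rceil. \tag{15}$$

*Proof.* Let $N=\lceil12\sqrt\vartheta\rceil$, and suppose that $\Gamma(U_k)>\varepsilon$ for all $k\le NE$. Set $X_{-1}=2U_0$, and $X_i=U_{iN}$ for $0\le i\le E$. Write $\gamma_i=\Gamma(X_i)$, and for $i\ge0$ define

$$t_i=\min\Big\{1,\ \frac{X_{i-1}}{X_i}-1\Big\}>0,\qquad \Phi_i=\frac{\gamma_{i-1}\gamma_iX_i}{t_i}.$$

Let $i<E$ and $iN\le k<(i+1)N$. Then $(1+t_i)U_k\le X_{i-1}$ and $U_k\ge X_{i+1}$. Proposition 3 and the monotonicity of $\Gamma$ give

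$$\frac{U_k}{U_{k+1}}\ge1+\frac{t_i\,\gamma_{i+1}}{6\sqrt\vartheta\,\gamma_{i-1}}.$$

Multiplying these $N$ inequalities yields

$$\frac{X_i}{X_{i+1}}\ge1+\frac{2t_i\gamma_{i+1}}{\gamma_{i-1}}. \tag{16}$$

Now consider

$$\frac{\Phi_{i+1}}{\Phi_i}=\frac{\gamma_{i+1}}{\gamma_{i-1}}\cdot\frac{t_i}{t_{i+1}}\cdot\frac{X_{i+1}}{X_i}.$$

If $t_{i+1}<1$, Eq. (16) bounds the product of the first two factors by $1/2$, and the third is below 1. If $t_{i+1}=1$, the first two factors are at most 1, and the third is at most $1/2$. Thus $\Phi_{i+1}\le\Phi_i/2$ in both cases.

Since $t_0=1$, we have $\Phi_0\le\bar\Gamma^2U_0$, and so $\Phi_E\le\varepsilon^2F$. But $\gamma_{E-1}\ge\gamma_E>\varepsilon$, $X_E\ge F$ and $t_E\le1$ give $\Phi_E>\varepsilon^2F$, a contradiction. ■

If the multiplier bounds are too small, $F^L$ need not be a lower bound on $F$. The next result relates the gap to the true error for any positive bounds.

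**Proposition 5.** Use either master problem of Proposition 4, with $\Lambda$ given by Eq. (10). Suppose that $f_j(0,z_0)\le-\sigma_0<0$ for some $z_0$ and all $j$. Choose $m_0>0$ so that $\Lambda$ contains every $\lambda\in C$ with $\sum_j\lambda_j\le m_0$, and put $\varepsilon_0=\min(m_0\sigma_0,F/2)$. Then, for $U>F$,

$$\min\Big\{1,\frac UF-1\Big\}^2\le\frac{4\vartheta\,\Gamma(U)}{\varepsilon_0}. \tag{17}$$

If all data, including the deviations and multiplier bounds, are rational with total bit length $L$, then the algorithm with $\varepsilon=0$ returns $F$ exactly in a number of iterations polynomial in $L$.

*Proof.* For each $\delta>F$, some $\lambda\in C$ with $\sum_j\lambda_j=1$ has $H_\lambda(\delta)>0$. By compactness, some such $\lambda$ has $H_\lambda(F)\ge0$. It satisfies $c_\lambda\le-\sigma_0$, so after rescaling we have $c_\lambda=-\varepsilon_0$ and $\lambda\in\Lambda$. With $t=\min\{1,U/F-1\}$, Proposition 2 gives $H_\lambda(U)\ge\varepsilon_0t^2/(4\vartheta)$. Also $A_\lambda(U)\ge F-\varepsilon_0\ge\varepsilon_0$. Equation (12) now gives Eq. (17).

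For rational data, the extreme rays of $C$ have generators of polynomial bit length. Every finite $\delta^*(v)$ is a root of $h_\lambda(\delta v)$ for one of these generators. This polynomial has degree at most two and a nonzero constant term. By the standard bounds on the size and separation of roots,[18] the finite values $\delta^*(v)$ and their positive differences lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.

We can also choose $\sigma_0,m_0\ge2^{-\mathrm{poly}(L)}$, and $\bar\Gamma\le2^{\mathrm{poly}(L)}$. By Eq. (17), there is $\varepsilon'=2^{-\mathrm{poly}(L)}$ such that $\Gamma(U_k)>\varepsilon'$ whenever $U_k>F$. The runs with tolerances $0$ and $\varepsilon'$ therefore coincide. Either $U_0=F$ and they stop at once, or Proposition 4 applies. ■

## Examples

We first revisit the examples of ref. 4 and then give three worst-case families. In these families $M_\lambda\ge1$, and the bound $M_\mu$ is taken to be redundant. This can always be arranged by a change of units. Multiplying all parameters and deviations by a large factor divides each $Q_j$ by its square and leaves both entries in Eq. (11) unchanged.

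### Published examples

The first example of ref. 4 has the constraints $10\le(7+y_1)(8+y_2)\le100$, deviations $\pm4$ and $\pm6$, and $\Lambda=[0,1]^2$. At $U=1.60836$ and $v=(4,6)$, the two entries in Eq. (11) are

$$1.608+18.084\lambda_1+16.084\lambda_2\qquad\text{and}\qquad137.102\lambda_1-227.102\lambda_2 .$$

Their minimum is largest at $\lambda=(1,0.4828)$, where it equals $27.457$. The other directions give less. Hence $F^L=-25.849$, which is the value reported in Table 3 of ref. 4.

Table 1 lists the product graphs of all four examples.

**Table 1. Product graphs of the examples in ref. 4**

| Example | Parameters | Bilinear terms | $\vartheta$ |
|---|---|---|---|
| Low dimensional problem | 2 | one product | 2 |
| Heat exchanger network | 6 | flowrate × temperature | 2 |
| Process network | 13 to 31 | coefficient × demand | 2 |
| Unit commitment | 240 | none | 1 |

Every graph is bipartite, so the coefficient of $E$ in Eq. (15) is at most 17, however large these models are made. The bound does not predict the value two. It does show that the size of such a model enters only through a logarithm.

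### Lower bound for all overestimators

Let $G$ be a graph with an edge, and let $P$ attain the maximum in Eq. (5). Take all deviations equal to 1, and define

$$h(y)=\sum_iP_{ii}y_i^2-(y-e)^TP(y-e),\qquad \tau(y)=\frac{e^TPy}{\vartheta}. \tag{18}$$

The squares in $h$ cancel. Its product graph is a subgraph of $G$ for which $P$ is still feasible, so it has the same $\vartheta$. Also $h(0)=-\vartheta$ and $h(e)=1$.

For $v\in V$, the matrix $(v_iP_{ik}v_k)$ is feasible in Eq. (5), so $v^TPv\le\vartheta$. The Cauchy–Schwarz inequality for $P$ gives $|\tau(v)|\le1$ and, for $u>0$,

$$h(v/u)=\frac{1-(v-ue)^TP(v-ue)}{u^2}\le\frac{1-\vartheta\,(u-\tau(v))^2}{u^2}. \tag{19}$$

**Proposition 6.** The system $h(y)\le0$, $-y_1-4\le0$ has $1/2\le F<1$ and $\delta^*(-e)=4$. Let $U_0=4$, and let each $U_{k+1}$ equal $\delta^*(v)$ for some $v$ with $U_kv$ infeasible. Then $U_k\ge2$ for all $k\le\sqrt\vartheta/8$.

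*Proof.* By Eq. (19), $h(v/u)>0$ implies $|u-\tau(v)|<1/\sqrt\vartheta$. This is impossible for $v=-e$, where $\tau=-1$, and it is impossible for $u\ge2$. Together with $h(e)=1$, this proves the first statement.

The linear constraint holds throughout $T(4)$. On any ray, the values of $u$ at which $h$ is positive lie in an interval of length $2/\sqrt\vartheta$. Hence $1/U_{k+1}\le1/U_k+2/\sqrt\vartheta$, which proves the second statement. ■

A master problem whose overestimators are exact at the vertices can give a value below $U$ only in a direction with $Uv$ infeasible. Proposition 6 therefore applies to all such master problems. It does not apply to bisection, which tests radii that are not subproblem solutions.

### Sharpness of the iteration bound

The factors $\sqrt\vartheta$ and $E$ in Eq. (15) are needed simultaneously.

**Proposition 7.** For every graph with an edge and every integer $m\ge1$, there is a system (2) with symmetric deviations and the same $\vartheta$ that has the following property. Started at the all-lower direction with $M_\lambda=\varepsilon=1$, the published algorithm takes at least $m\sqrt\vartheta/8$ iterations, however ties are broken, while $E\le57m$. The lower bound on the iterations also holds for all $M_\lambda\ge1$ and $\varepsilon\le1$.

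*Proof.* See Appendix C.

### One asymmetric parameter

For asymmetric deviations, the published anchor (8) depends on the direction. The master problem can then prefer a barely infeasible vertex to a badly infeasible one, and it can do so exponentially often.

**Proposition 8.** Let $\alpha>1$ and $n\ge4$. There is a system (2) with one constraint, no controls and $n+2$ parameters, in which all deviations equal 1 except $\Delta_{n+2}^-=\alpha$, that has the following property. From a suitable initial direction, for every $M_\lambda\ge1$ and $\varepsilon\le1/2$, the algorithm with the anchors (8) takes more than

$$\frac1{12}\Big(1-\frac1\alpha\Big)(2^n-1) \tag{20}$$

iterations with $U_k>1/2$, although $F<1/3$.

*Proof.* Put $w_i=2^{i-1}$ for $i\le n$, and

$$R=2^{n-1},\qquad S=\sum_iw_i=2R-1,\qquad W=\sum_iw_i^2=\frac{4R^2-1}3,\qquad\beta=1-\frac1\alpha .$$

The constraint is

$$h(y)=1+\sum_{i\le n}w_i^2y_i^2-\Big(\sum_{i\le n}w_iy_i-R-1\Big)^2+\frac W\alpha\,y_{n+1}y_{n+2}\le0. \tag{21}$$

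Its diagonal coefficients vanish, and $c=h(0)=-R(R+2)$. At $y=\frac13(1,\dots,1,-1,-\alpha)$ its value is $(5R^2-24R-23)/27>0$. Hence $F<1/3$.

Call $v$ *marked* if $(v_{n+1},v_{n+2})=(1,-\alpha)$. By Eq. (8), $K(v)=S^2$ for marked directions, and $K(v)=S^2-\beta W$ for all others. Label a marked direction by $r=\sum_{i\le n}w_iv_i$. Each odd integer in $[-S,S]$ is the label of exactly one marked direction. Along that direction,

$$h(\delta v)=(r\delta-R)(R+2-r\delta),$$

so $\delta^*(v)=R/r$ when $r>0$.

Let $r$ be odd with $(1-\beta/6)S\le r\le S-2$, and let $U=R/r$. Then $4R/3<r<2R$, so $1/2<U<3/4$. We compare the values of the directions in Eq. (11).

*Unmarked directions.* Since $W\ge S^2/3$, we have $K(v)\le(1-\beta/3)S^2\le r^2$. Thus $c+U^2K(v)<0$, and the value is at most $U$.

*Marked directions with label $r'\ne r+2$.* The vertex is infeasible only if $r<r'<r+2r/R$. Since $2r/R<4$, it is feasible, and the value is 0.

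*The marked direction with label $r+2$.* Here $h(Uv)=4U(1-U)>U$. Moreover $S^2/r^2>1+4/r>1+2/R$, which gives $c+U^2S^2>0$. Taking $\lambda=1$ shows that the value exceeds $U$.

The gap therefore exceeds $\varepsilon$, and the unique optimal direction has label $r+2$. Start from the least odd label that is at least $(1-\beta/6)S$. The algorithm then visits every odd label from there to $S$, and there are $\lfloor\beta S/12\rfloor+1$ of them. ■

For $\alpha=2$, the coefficients have $O(n)$ bits, and 40 parameters already force more than $10^{10}$ iterations. With the common anchor (9), Proposition 5 shows that the same systems are solved exactly in a number of iterations polynomial in $n$.

## Conclusions

For symmetric deviations and fixed multiplier bounds, the worst-case number of iterations of the duality-based flexibility index algorithm is of order $\sqrt\vartheta\,E$. The numbers of parameters, controls and constraints affect it only through the product graph and the logarithm $E$. Models in which each product pairs two different kinds of quantity, such as a flowrate with a temperature, have $\vartheta\le2$ whenever these kinds fall into two groups.

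For asymmetric deviations, the published choice of McCormick planes makes the anchor depend on the direction, and this alone can make the count exponential. Replacing Eq. (8) by Eq. (9) gives the same guarantee as in the symmetric case, without additional binary variables.

## Notation

$C,\ \Lambda$ = cone of multipliers, and its bounded part used in the master problem

$E$ = logarithmic factor in Eq. (15)

$F,\ F^L,\ U$ = flexibility index, master problem value, upper bound

$G,\ \vartheta$ = product graph, Lovász number of its complement

$H_\lambda(\delta)$ = maximum of $h_\lambda$ over $T(\delta)$

$K_j$ = anchor coefficient of constraint $j$

$V,\ \delta^*(v)$ = set of vertex directions, first exit along $v$

$\Gamma(U),\ \bar\Gamma$ = gap $U-F^L$, and its value at $2U_0$

## Literature Cited

1. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part I. *AIChE J.* 1985;31(4):621-630.
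2. Grossmann IE, Floudas CA. Active constraint strategy for flexibility analysis in chemical processes. *Comput Chem Eng.* 1987;11(6):675-693.
3. Zhang Q, Grossmann IE, Lima RM. On the relation between flexibility analysis and robust optimization for linear systems. *AIChE J.* 2016;62(9):3109-3123.
4. Jiang H, Chen B, Grossmann IE. New algorithm for the flexibility index problem of quadratic systems. *AIChE J.* 2018;64(7):2486-2499.
5. Blankenship JW, Falk JE. Infinitely constrained optimization problems. *J Optim Theory Appl.* 1976;19:261-281.
6. Mutapcic A, Boyd S. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim Methods Softw.* 2009;24(3):381-406.
7. Turan EM, Jäschke J, Kannan R. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219.
8. Seidel T, Küfer KH. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. arXiv:1910.13798.
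9. Radzik T. Fractional combinatorial optimization. In: *Handbook of Combinatorial Optimization*, Vol. 1. Kluwer; 1998:429-478.
10. Dadush D, Koh ZK, Natura B, Végh LA. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.
11. Lovász L. On the Shannon capacity of a graph. *IEEE Trans Inf Theory.* 1979;25(1):1-7.
12. Goemans MX, Williamson DP. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J ACM.* 1995;42:1115-1145.
13. Balla I, Janzer O, Sudakov B. On MaxCut and the Lovász theta function. arXiv:2305.18252.
14. Alon N, Makarychev K, Makarychev Y, Naor A. Quadratic forms on graphs. *Invent Math.* 2006;163(3):499-522.
15. Karger D, Motwani R, Sudan M. Approximate graph coloring by semidefinite programming. *J ACM.* 1998;45(2):246-265.
16. McCormick GP. Computability of global solutions to factorable nonconvex programs: Part I. *Math Program.* 1976;10(1):147-175.
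17. Glover F. Improved linear integer programming formulations of nonlinear integer problems. *Manage Sci.* 1975;22(4):455-460.
18. Mahler K. An inequality for the discriminant of a polynomial. *Michigan Math J.* 1964;11:257-262.

## Appendix A: Proof of Proposition 2

Let $\eta=t^2/(4\vartheta)$. We construct random multipliers of the coordinates that scale the linear and bilinear terms by the same expected factor:

$$0\le Y_i\le1+t,\qquad \mathbb EY_i=1+\eta,\qquad\mathbb EY_iY_k=1+\eta\ \ \text{for every edge }ik. \tag{A1}$$

If $G$ has no edges, take $Y_i=1+\eta$. Otherwise $\vartheta\ge2$, so $\eta\le t/8$. Take the vectors of Eq. (6) and a standard Gaussian vector $g$, and put $\xi_i=\operatorname{sign}(g^Tx_i)$. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i\xi_k=\frac2\pi\arcsin(x_i^Tx_k)$.[12] On every edge this correlation equals $-\rho$, where

$$\rho=\frac2\pi\arcsin\frac1{\vartheta-1}\ge\frac1{2\vartheta}.$$

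Set $Y_i=1+\eta+\zeta\xi_i$ with $\zeta=\sqrt{\eta(1+\eta)/\rho}$. We have

$$\zeta^2\le\frac{t^2}{4\vartheta}\cdot\frac98\cdot2\vartheta=\frac{9t^2}{16},$$

so $0\le Y_i\le1+t$. On every edge, $\mathbb EY_iY_k=(1+\eta)^2-\zeta^2\rho=1+\eta$. This proves (A1).

Let $y$ maximize $h_\lambda$ over $T(\delta)$, and put $y'_i=Y_iy_i$. Then $y'\in T((1+t)\delta)$. In passing from $y$ to $y'$, every linear and bilinear term of $h_\lambda$ is multiplied in expectation by exactly $1+\eta$. Every square has a non-negative coefficient and is multiplied by $\mathbb EY_i^2\ge1+\eta$. Hence

$$H_\lambda((1+t)\delta)-c_\lambda\ge\mathbb E\,h_\lambda(y')-c_\lambda\ge(1+\eta)\big(H_\lambda(\delta)-c_\lambda\big).\qquad■$$

## Appendix B: Proof of Proposition 3

Let $(v,\lambda)$ be optimal in Eq. (11), and write

$$\gamma=\Gamma(U),\qquad\gamma^+=\Gamma((1+t)U),\qquad\sigma=-c_\lambda\ge0,\qquad s=\frac t{2\sqrt\vartheta}\le\frac12 .$$

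Since $h_\lambda(Uv)\ge\gamma>0$, the point $Uv$ is infeasible. The feasible region is closed, so $F\le U'<U$ and $h_\lambda(U'v)\le0$. Put $d=1-U'/U$. We must show that $d\ge s\gamma/(3\gamma^+)$. Because $\gamma\le\gamma^+$, we may assume $d\le s/2$.

(1) *Bound on the nominal slack.* Both $A_\lambda(U)+\sigma$ and $H_\lambda(U)+\sigma$ are at least $\gamma+\sigma$. When $U$ is replaced by $(1+t)U$, both grow by a factor of at least $1+s^2$. For the first this follows from $A_\lambda(U)+\sigma=U+U^2K_\lambda$, and for the second it is Proposition 2. Equation (12) gives $\gamma^+\ge(1+s^2)(\gamma+\sigma)-\sigma$, and therefore

$$s^2\sigma\le\gamma^+. \tag{B1}$$

(2) *Bound on the slope.* Write $h_\lambda(xUv)=-\sigma+px+qx^2$, where $q\le U^2K_\lambda$, and let

$$\phi(x)=\frac{h_\lambda(xUv)}x=p+qx-\frac\sigma x .$$

We claim that

$$s(q+\sigma)\le2\gamma^+. \tag{B2}$$

Since $s\le t$, we have $\Gamma((1+s)U)\le\gamma^+$. So at least one of $h_\lambda((1+s)Uv)$ and $A_\lambda((1+s)U)$ is at most $\gamma^+$.

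In the first case, $\phi(1+s)\le\gamma^+$ and $\phi(1)>0$. Thus

$$\gamma^+\ge\phi(1+s)-\phi(1)=qs+\frac{\sigma s}{1+s}\ge s(q+\sigma)-s^2\sigma,$$

and (B1) gives (B2).

In the second case, we use $A_\lambda(U)\ge\gamma>0$, which says that $U+U^2K_\lambda>\sigma$. Then

$$\gamma^+\ge A_\lambda((1+s)U)-A_\lambda(U)\ge s\,(U+2U^2K_\lambda)\ge s(\sigma+q),$$

and (B2) holds again.

(3) *Length of the step.* We have $\phi(1)\ge\gamma$ and $\phi(1-d)\le0$. By (B1), (B2) and $d\le s/2\le1/4$,

$$\gamma\le\phi(1)-\phi(1-d)=(q+\sigma)d+\frac{\sigma d^2}{1-d}\le\frac{2\gamma^+d}s+\frac{\gamma^+d}s .$$

This is the required inequality. ■

## Appendix C: Proof of Proposition 7

The construction places copies of Eq. (18) at $m$ different scales. Linear coupling terms make the master problem treat the scales one at a time.

(1) *The system.* Use $m$ blocks of parameters $y^1,\dots,y^m$, with unit deviations. With $h$ and $\tau$ as in Eq. (18) and $\omega=10^6$, define

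$$g_\ell(y)=\omega^\ell\Big[h(y^\ell/6^\ell)-\sum_{i<\ell}2^{i-\ell}\,\tau(y^i)/6^\ell\Big],\qquad \ell=1,\dots,m.$$

Fix $a\ne b$ with $P_{ab}\ne0$. The constraints are

$$g_\ell(y)+Dy^1_ay^1_b-z_\ell\le0,\qquad z_\ell-Dy^1_ay^1_b\le0\quad(1\le \ell\le m),\qquad -y^1_1-2\cdot6^m\le0 .$$

Here $D>0$ is at least $g_\ell(y)-g_\ell(0)$ for all $\ell$ and all $y\in T(2\cdot6^m)$. Eliminating $z_\ell$ leaves $g_\ell\le0$. The product graph is a disjoint union of copies of the product graph of $h$. By Eq. (6), it has the same $\vartheta$.

In $C$, the two multipliers of each pair have a common value $\lambda_\ell$, and $K_\lambda\ge D\sum_\ell\lambda_\ell$. Let $1\le U\le2\cdot6^m$. The multiplier of the linear bound cannot increase either entry in Eq. (11), so it can be set to zero. By the choice of $D$, the second entry is then the smaller one. The value of direction $v$ is therefore

$$M_\lambda\,\Sigma(v),\qquad\text{where}\quad \Sigma(v)=\sum_\ell\big(g_\ell(Uv)\big)_+ . \tag{C1}$$

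(2) *Location of the violations.* At $\delta=6^\ell/u$, Eq. (19) and $|\tau|\le1$ give

$$g_\ell(\delta v)\le\omega^\ell u^{-2}\big[1+u-\vartheta\,(u-\tau(v^\ell))^2\big]. \tag{C2}$$

We have $\vartheta\ge2$. Also $2(u-1)^2\ge1+u$ for $u\ge3$, and $2(u+3/4)^2>1+u$ for $u>0$. Hence

$$g_\ell(\delta v)>0\quad\Longrightarrow\quad u<3,\qquad|u-\tau(v^\ell)|<\frac2{\sqrt\vartheta},\qquad\tau(v^\ell)>-\frac34 . \tag{C3}$$

In particular, $F\ge2$. No $g_\ell$ is violated along the all-lower direction, so $U_0=2\cdot6^m$.

(3) *The direction chosen by the master problem.* Let $U\le U_0$ lie in the range $6^\ell\le U<6^{\ell+1}$, where $1\le\ell\le m$. By Eq. (3) and $h(e)=1$, some $v^\ell$ has $h(Uv^\ell/6^\ell)\ge1$. Setting all lower blocks to $-e$ shows that $\max_v\Sigma(v)\ge\omega^\ell$. The algorithm therefore does not stop at $U$.

On the other hand, (C2) shows that for every $v$ and every $i\le\ell$,

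$$\sum_{i'\le i}\big(g_{i'}(Uv)\big)_+\le\sum_{i'\le i}2\,\omega^{i'}36^{\ell+1-i'}\le4\,\omega^i\,36^{\ell+1-i}. \tag{C4}$$

Let $v$ maximize $\Sigma$, and let $j$ be the largest index with $g_j(Uv)>0$. For $i=\ell-1$, the right side of (C4) is less than $\omega^\ell$, so $j\ge\ell$. By (C3), $j\le\ell+1$.

We claim that $\tau(v^i)\le-3/4$ for every $i<j$. Suppose this fails for some $i$, and reset blocks $1,\dots,i$ to $-e$. No $g_{i'}$ with $i'>i$ decreases, and $g_j$ increases by at least

$$\omega^j\,2^{i-j}\cdot\frac14\cdot\frac U{6^j}\ \ge\ \frac{\omega^i}{24}\Big(\frac\omega2\Big)^{j-i}.$$

By (C4), the first $i$ terms of $\Sigma$ lose at most $144\,\omega^i\,36^{j-i}$. Since $\omega/2>24\cdot144\cdot36$, the gain exceeds the loss. This contradicts the optimality of $v$ and proves the claim.

(4) *Counting the iterations.* By the claim and (C3), no $g_i$ with $i<j$ is violated anywhere on the chosen ray. A constraint with index above $\ell$ can be violated only at radii above $2\cdot6^\ell$. The constraint $g_\ell$ can be violated on the ray only if $j=\ell$, and then it is violated at $U$ itself. With $u=6^\ell/U$ and $u'=6^\ell/\delta^*(v)$, (C3) gives

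$$u'\le3,\qquad u'\le\max\Big\{\frac12,\ u+\frac4{\sqrt\vartheta}\Big\}. \tag{C5}$$

The run starts in range $m$ with $u=1/2$. It leaves a range only when $u'>1$. By the first inequality in (C5), it then enters the next lower range with the new value of $u$ at most $1/2$. By the second inequality, each of the $m$ ranges takes more than $\sqrt\vartheta/8$ iterations.

Finally, let $M_\lambda=\varepsilon=1$. The estimate (C4) with $i=\ell=m$ also holds at $2U_0<6^{m+1}$, so $\bar\Gamma\le144\,\omega^m+U_0\le145\,\omega^m$. Together with $U_0/F\le6^m$, this gives $E\le57m$. ■
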